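# Source-independent information singles out the free theory: regular exponential families of constant entropy are Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

In a free information field theory, every dataset yields the same Boltzmann–Shannon information. We ask whether an interacting theory can share this property. We consider an arbitrary measurable Hamiltonian on finitely many pixels, with the data entering through the information source, and assume that the sources of finite partition function form an open set. We prove that if the information takes one finite value on a set of sources of positive measure, then the Hamiltonian is quadratic. Equivalently, the Gaussians are the only regular natural exponential families of densities with constant differential entropy. No convexity, smoothness or Gaussian tail bound is needed.

The result is stable for convex Hamiltonians but not in general: in white Gaussian noise, the priors whose information gain varies by at most ε over all data are weakly dense, for every ε > 0. We also show that for Poissonian counts with an exponential response in every pixel, the information is unbounded for every prior density.

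## I. INTRODUCTION

### A. Motivation

An observer would like to know in advance how much a measurement will teach. Usually only an average over the possible outcomes can be predicted. The Wiener filter is an exception. Its posterior is a Gaussian of fixed shape, which the data merely translate.

Enßlin, Frommert and Kitaura [1] computed this data-independent information when they introduced *information field theory* (IFT). They remarked that the property belongs to the free theory alone, and they illustrated the data dependence in an interacting example. We ask whether the remark is a theorem.

There is room for doubt. The entropy is a single number, and it does not control the width of a distribution. A posterior could broaden in one direction while narrowing in another, or spread out while breaking up into thin spikes. We will see that spikes can indeed keep the information constant to any prescribed accuracy. Exact constancy nevertheless forces the theory to be free, provided that the data enter through the source and the admissible sources form an open set.

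### B. Overview of the work

Sec. II introduces the formalism and states the main result, Theorem 1. Sec. III contains its proof, which has three stages.

1. Constant information excludes complex zeros of the partition function, and gives an exact equation for the Fourier transform of each posterior.
2. Every solution of this equation is concentrated in a single ellipsoid of bounded volume. This is the main step.
3. The partition function therefore has finite order of growth, and an entire Laplace transform of finite order without zeros is Gaussian.

Sec. IV treats nearly constant information. Sec. V discusses Poissonian counts, and an example in which the data do not enter through the source. Sec. VI summarizes. The Appendix contains our notation and the classical results that we quote.

### C. Previous works

**1. Information measures.** The entropy difference between prior and posterior was studied as a measure of information by Lindley [2]. Its diagrammatic expansion is given in [1], and the thermodynamics of IFT was developed in [3].

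**2. Characterizations of the Gaussian.** Linear posterior expectations characterize conjugate priors [4]. For scalar Gaussian noise, Barnes, Dytso, Liu and Poor [5] showed that a linear posterior median, or symmetry of the posteriors, requires a Gaussian prior. Further characterizations in Gaussian noise appear in [6, 7].

The closest statement without a noise assumption concerns the covariance. If an exponential family is defined for all sources and its covariance has constant determinant, it is Gaussian by the Jörgens–Calabi–Pogorelov theorem [8]; see [9] for characterizations by this determinant. Theorem 1 is an entropic counterpart, and does not reduce to it. For log-concave densities, the entropy fixes the determinant only up to dimensional factors [10]. For general densities it gives only a lower bound. We know of no earlier classification of regular exponential families of constant entropy.

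**3. Mathematical tools.** Complex zeros of partition functions go back to Yang and Lee [11], and our last step is the theorem of Marcinkiewicz [12]. The decomposition into lumps follows the concentration-compactness method of Lions [13]. It uses an elementary determinant estimate of a type studied by Gressman [14]. The argument for polynomial growth is from Caffarelli's theory of the Monge–Ampère equation [15, 16].

## II. BASIC FORMALISM

### A. Information Hamiltonian

Let the signal be $s\in\mathbb R^n$. Let $H:\mathbb R^n\to(-\infty,+\infty]$ be measurable, with $f=e^{-H}$ not zero almost everywhere. For a source $j\in\mathbb R^n$ we define

$$
Z(j)=\int f(s)\,e^{j\cdot s}\,ds,\qquad \Theta=\{j:Z(j)<\infty\},\qquad \psi=\log Z .
$$

The set $\Theta$ is convex. For $j\in\Theta$, the posterior and its information are

$$
p_j(s)=f(s)\,e^{j\cdot s-\psi(j)},\qquad I(j)=\int p_j\log p_j\,ds .
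$$

This covers every likelihood $P(d|s)=g(d)\exp[j(d)\cdot s-a(s)]$ with every prior density $P(s)$, by setting $H=a-\log P$. If the prior has finite entropy, the information gain of [1] is $I(j(d))$ minus a constant.

We call the theory **regular** if $\Theta$ is non-empty and open, as is usual for exponential families [17]. This holds if $Z$ is finite for all sources. It also holds for every convex $H$ with $\Theta\neq\emptyset$, because an integrable log-concave function decays exponentially.

By Fatou's lemma, $Z$ is lower semicontinuous. In a regular theory it is therefore continuous as a map $\mathbb R^n\to(0,\infty]$. The map and the full propagator are the posterior mean $m_j=\nabla\psi(j)$ and covariance $D_j=\nabla^2\psi(j)$.

### B. Free theory and its converse

The theory is **free** if, almost everywhere,

$$
H(s)=\tfrac12\,s\cdot D^{-1}s-j_0\cdot s+H_0
$$

with $D$ positive definite. Then $I(j)=-\frac12\log\det(2\pi eD)$ for all $j$.

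**Theorem 1.** *If the theory is regular and $I$ takes one finite value on a subset of $\Theta$ of positive Lebesgue measure, then the theory is free.*

There is also a thermal reading. Let $m_{j,T}$ be the mean of the tempered posterior proportional to $p_j^{1/T}$. On an open set where $I$ is finite, differentiation gives the Maxwell relation

$$
\nabla I(j)=\operatorname{Cov}_{p_j}(s,\log p_j)=-\partial_T m_{j,T}\big|_{T=1^+}.
$$

Hence, if the map of a regular theory is insensitive to the temperature to first order on a ball of such sources, the theory is free.

## III. THEORIES OF CONSTANT INFORMATION

We assume the hypotheses of Theorem 1. Rescaling $s$ adds a constant to $I$, so we may take the constant value to be zero.

### A. Complex sources

For a probability density $p$ with $p\log p\in L^1$, write

$$
\varphi(k)=\int p\,e^{ik\cdot s}ds,\qquad \ell(k)=\int p\log p\;e^{ik\cdot s}ds .
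$$

Let $\mathcal C$ be the class of such densities that have a finite first moment, a nowhere vanishing $\varphi$, and satisfy

$$
\boxed{\ \ell=\varphi\log\varphi-k\cdot\nabla\varphi\ }\tag{1}
$$

Here $\log\varphi=\log w+i\theta$ is the continuous branch that vanishes at $k=0$, and $w=|\varphi|$. Both $w$ and $\theta$ are $C^1$. At $k=0$, Eq. (1) says that $\int p\log p=0$.

The class $\mathcal C$ is invariant under volume-preserving affine maps. Indeed, $k\cdot\nabla$ commutes with linear substitutions. A translation adds a linear function to $\log\varphi$, and this cancels in $\log\varphi-k\cdot\nabla\log\varphi$.

**Lemma 1.** *For every $j\in\Theta$, $p_j\in\mathcal C$.*

*Proof.* Put $Y_\pm(j)=\int f\,(\log f)_\pm\,e^{j\cdot s}ds$ and $Y=Y_+-Y_-$. The inequality $x\log(1/x)\le xy+e^{-y}$, with $y=(|j|+1)|s|$, shows that $Y_-$ is finite on $\Theta$. It is therefore analytic there. We have

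$$
I=\frac{Y+j\cdot\nabla Z}{Z}-\log Z .
$$

By convexity, $Y_+$ is finite on the convex hull of $\{I=0\}$. On the interior of this hull, $I$ is real analytic and vanishes on a set of positive measure. Thus on that interior

$$
Y_+=Y_-+Z\log Z-j\cdot\nabla Z. \tag{2}
$$

The right side is analytic on all of $\Theta$. Apply Landau's theorem (A1) to $Y_+$ along segments starting in the interior of the hull. It shows that $Y_+$ is finite on $\Theta$, and Eq. (2) holds there.

Now $Z$ and $Q(z)=Y(z)+z\cdot\nabla Z(z)$ are holomorphic on the tube $\Theta+i\mathbb R^n$. Restrict them to $z=j+\zeta k$, with $j,k$ real and $\zeta$ in the corresponding complex strip. For real $\zeta$ we have $Q/Z=\log Z$. Hence

$$
(Q/Z)'=Z'/Z
$$

as meromorphic functions of $\zeta$. The left side has no residues, whereas the right side has a non-zero residue at every zero of $Z$. So $Z$ has no zeros in the tube, and $\psi=Q/Z$ is a holomorphic logarithm of $Z$.

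Finally, fix $j$ and set $z=j+ik$. Then $\varphi(k)=Z(z)/Z(j)$, and

$$
Z(j)\,\ell(k)=Y(z)+j\cdot\nabla Z(z)-\psi(j)Z(z)=Z(z)[\psi(z)-\psi(j)]-ik\cdot\nabla Z(z).
$$

This is Eq. (1). ∎

If a polynomial bound for $\psi$ on $\mathbb R^n$ were known, as it is for Gaussian noise with an invertible linear response, we could go directly to the end of Sec. III G. In general the absence of zeros is not enough. For example, the sum of a Gaussian and a Poisson variable has $\psi(j)=j^2/2+e^j-1$. We must extract the growth bound from Eq. (1).

### B. Uniform bounds

Write $\bar dk=dk/(2\pi)^n$ and $C_0=e^{n/2}$.

**Lemma 2.** *Every $p\in\mathcal C$ satisfies*

$$
\int p^2\le C_0,\qquad \int w^2\log\frac1w\;\bar dk\le C_0,\qquad \int p\,|\log p|\le C_0, \tag{3}
$$

$$
|k\cdot\nabla w|\le C_0+1,\qquad |k\cdot\nabla\theta-\theta|\le C_0/w. \tag{4}
$$

*Moreover, $\|p\log p\|_{3/2}$ is bounded by a constant depending only on $n$.*

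*Proof.* Let $p_\varepsilon$ be the bounded probability density with Fourier transform $\varphi\,e^{-\varepsilon|k|^2}$, and set

$$
N_\varepsilon=\int p\,p_\varepsilon=\int w^2e^{-\varepsilon|k|^2}\bar dk .
$$

Multiply Eq. (1) by $\bar\varphi\,e^{-\varepsilon|k|^2}$, take real parts and integrate. Since $\operatorname{Re}(\bar\varphi\,k\cdot\nabla\varphi)=\frac12k\cdot\nabla w^2$, integration by parts gives

$$
\int (p\log p)\,p_\varepsilon=\int w^2\Big(\log w+\frac n2-\varepsilon|k|^2\Big)e^{-\varepsilon|k|^2}\bar dk .
$$

By Jensen's inequality for the measure $p_\varepsilon\,ds$, the left side is at least $N_\varepsilon\log N_\varepsilon$. As $w\le1$,

$$
0\le\int w^2\log\frac1w\;e^{-\varepsilon|k|^2}\bar dk\le N_\varepsilon\Big(\frac n2-\log N_\varepsilon\Big)\le \frac{C_0}{e}.
$$

In particular $N_\varepsilon\le C_0$. Monotone convergence and Plancherel's theorem give the first two bounds in Eq. (3). The third follows from

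$$
\int p|\log p|=2\int p(\log p)_+\le\frac2e\int p^2 .
$$

Thus $|\ell|\le C_0$. Eq. (4) follows from the real and imaginary parts of $k\cdot\nabla\log\varphi=\log\varphi-\ell/\varphi$. The last claim follows from $|p\log p|^{3/2}\le p|\log p|+Cp^2$. ∎

### C. High density occurs in lumps

The next lemma excludes densities made of many thin, widely scattered spikes.

**Lemma 3.** *For every $\eta>0$ there are $c,V>0$, depending only on $n$ and $\eta$, with the following property. If $p\in\mathcal C$, $A\subset\{p\ge\frac12\}$ and $|A|\ge\eta$, then some ellipsoid $E$ of volume $V$ has $|A\cap E|\ge c$.*

*Proof.* All constants in this proof depend only on $n$ and $\eta$.

*Step 1: keeping the strong Fourier modes.* Choose $\delta<1/4$ with $C_0/\log(1/2\delta)\le\eta/32$. Let $\chi$ be a smooth function with values in $[0,1]$ that equals 0 on $[0,\delta]$ and 1 on $[2\delta,1]$. The set $\Gamma=\{w\ge\delta\}$ is compact by the Riemann–Lebesgue lemma, and $|\Gamma|\le C$ by Eq. (3). Put

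$$
\tilde p(s)=\int\varphi\,\chi(w)\,e^{-ik\cdot s}\,\bar dk .
$$

By Eq. (3), $\|p-\tilde p\|_2^2\le\eta/32$. Hence $A'=\{s\in A:|\tilde p(s)|\ge\frac14\}$ has measure at least $\eta/2$.

*Step 2: each mode is localized in a slab.* Fix $s\in A'$, and write

$$
\tau(k)=\theta(k)-k\cdot s,\qquad F=w\,\chi(w)\,e^{i\tau}.
$$

On $\Gamma$, Eq. (4) gives

$$
|k\cdot\nabla\tau-\tau|\le C,\qquad |k\cdot\nabla F-i\tau F|\le C .
$$

For $R\ge1$ let $q(\tau)=-i\tau/(R^2+\tau^2)$. Each of $|q|$, $|q'|$ and $|\tau q'|$ is at most $1/R$. Therefore

$$
\Big|\nabla\cdot\big(k\,F\,q(\tau)\big)-F\,\frac{\tau^2}{R^2+\tau^2}\Big|\le\frac CR\,\mathbf 1_\Gamma .
$$

The divergence integrates to zero, because $F$ is $C^1$ with compact support. With $\Gamma_s=\{k\in\Gamma:|\theta(k)-k\cdot s|\le R^2\}$, we obtain

$$
\frac{(2\pi)^n}{4}\le\Big|\int F\,dk\Big|\le\int_\Gamma\frac{R^2}{R^2+\tau^2}\,dk+\frac CR\le|\Gamma_s|+\frac{C'}R .
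$$

Fix $R$ with $C'/R\le1/2$. Then $|\Gamma_s|\ge1$ for every $s\in A'$.

*Step 3: many slabs are transversal.* Draw $n+1$ independent uniform points from $\Gamma_s$, and consider the $n+1$ determinants formed from $n$ of them. Put $\eta_0=2^{-n-1}/(n+1)$.

Suppose that all these determinants have modulus at most $\eta_0$. Let $k_1,\dots,k_n$ be the points giving the largest modulus, which is almost surely non-zero. By Cramer's rule, the remaining point lies in $\{\sum t_ik_i:|t_i|\le1\}$, a set of volume at most $2^n\eta_0$. A union bound shows that our supposition has probability at most $(n+1)2^n\eta_0=1/2$.

By symmetry, the tuples in $\Gamma_s^n$ with $|\det(k_1,\dots,k_n)|>\eta_0$ therefore have measure at least $1/(2n+2)$.

*Step 4: intersecting the slabs.* Integrate the last bound over $s\in A'$, and use $|\Gamma|^n\le C$. By Fubini's theorem there is one tuple with $|\det|>\eta_0$ for which

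$$
\big|\{s\in A':|k_i\cdot s-\theta(k_i)|\le R^2\ \text{for all } i\}\big|\ge c .
$$

These inequalities define a parallelepiped of volume at most $(2R^2)^n/\eta_0$. It lies in an ellipsoid of comparable volume. ∎

### D. Information content of a lump

Eq. (1) fixes the information of each lump in terms of its mass alone.

**Lemma 4.** *Let $p_m\in\mathcal C$. Suppose that $p_m\rightharpoonup u$ in $L^2$ and $p_m\log p_m\rightharpoonup v$ in $L^{3/2}$. If $a=\int u>0$, then*

$$
\int v=a\log a .
$$

*Proof.* By Eq. (3), $u$ and $v$ are integrable. We pass to subsequences freely.

*Step 1: choosing a direction.* We need a unit vector $e$ along which the escaping mass also escapes in projection. Let $\xi\in L^1(\mathbb R)$ have Fourier transform $\hat\xi$. Then

$$
\int\xi(r)\,\varphi_m(re)\,dr=\int\hat\xi(e\cdot s)\,p_m(s)\,ds .
$$

The average of $|\hat\xi(e\cdot s)|$ over $e$ tends to zero as $|s|\to\infty$. On bounded sets of $s$ we can use weak convergence. Hence the right side converges in $L^1(de)$ to $\int\hat\xi(e\cdot s)\,u\,ds$. The same argument applies to $p_m\log p_m$.

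Take a countable dense set of functions $\xi$ and a diagonal subsequence. We find a direction $e$ for which

$$
\varphi_m(re)\to\varphi_\infty(r):=\hat u(re),\qquad \ell_m(re)\to\ell_\infty(r):=\hat v(re)
$$

weak-* in $L^\infty(\mathbb R)$. Both limits are continuous, with $\varphi_\infty(0)=a$ and $\ell_\infty(0)=\int v$. From now on all functions are restricted to this line.

*Step 2: uniform convergence.* Choose $r_0>0$ with $|\varphi_\infty-a|\le a/2$ on $[0,r_0]$. By Eq. (4) and the Arzelà–Ascoli theorem, we may assume that $w_m$ converges locally uniformly on $(0,r_0]$. The limit is at least $|\varphi_\infty|\ge a/2$.

By Eq. (4) again, $(\theta_m/r)'$ is bounded on compact subsets of $(0,r_0]$ for large $m$. So we may write

$$
\theta_m(r)=c_mr+\vartheta_m(r),\qquad c_m=\theta_m(r_0)/r_0,
$$

with $\vartheta_m$ converging locally uniformly. If $|c_m|\to\infty$ along a subsequence, the Riemann–Lebesgue lemma gives $\varphi_\infty=0$ on $[r_0/2,r_0]$, which is false. We may therefore assume that $\log\varphi_m$ converges locally uniformly on $(0,r_0]$. Its limit is $\operatorname{Log}\varphi_\infty+2\pi i\nu$, where Log is the principal branch and $\nu$ is a fixed integer.

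*Step 3: the limit $r\to0$.* Passing to the limit in Eq. (1) gives

$$
r\varphi_\infty'=\varphi_\infty\,(\operatorname{Log}\varphi_\infty+2\pi i\nu)-\ell_\infty\qquad\text{on }(0,r_0).
$$

This holds in distributions, and then classically because the right side is continuous. As $r\to0$, the right side tends to $a\log a+2\pi i\nu a-\int v$. If this number were non-zero, $\varphi_\infty$ would diverge logarithmically at 0. So it vanishes, and its real part gives the claim. ∎

### E. There is only one lump

A lump of mass $0<a<1$ contributes the negative information $a\log a$. Regions of low density also contribute negatively. Since the total is zero, one lump must carry all the mass. We now make this precise.

**Proposition 5.** *For every $\varepsilon>0$ there is $V_n(\varepsilon)$ such that each $p\in\mathcal C$ gives mass at least $1-\varepsilon$ to some ellipsoid of volume $V_n(\varepsilon)$.*

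We use the following geometric fact.

**(G)** *If an ellipsoid of volume at most $V$ meets the ball $B_R$ in measure at least $c$, then it lies in $B_K$, where $K=K(n,V,R,c)$.*

Indeed, the intersection is convex, with bounded diameter and volume at least $c$. It therefore contains a ball whose radius is bounded below. The convex hull of that ball and a sufficiently distant point has volume greater than $V$.

*Proof of Proposition 5.* We may take $\varepsilon\le1/2$. Suppose that there are $p_m\in\mathcal C$ giving mass less than $1-\varepsilon$ to every ellipsoid of volume $m$.

A *lump* is a sequence $T_m$ of volume-preserving affine maps such that $p_m\circ T_m$ satisfies the hypotheses of Lemma 4. Its mass $a$ is at most $1-\varepsilon$. Two lumps are *separated* if $|T_mB_R\cap T'_mB_R|\to0$ for every $R$.

Suppose that, along a subsequence, we have $q\ge0$ pairwise separated lumps $T^i_m$ with masses $a_i$. By Lemma 4 we can let $R_m\to\infty$ so slowly that the sets $\Omega^i_m=T^i_mB_{R_m}$ satisfy

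$$
\int_{\Omega_m^i}p_m\to a_i,\qquad\int_{\Omega_m^i}p_m\log p_m\to a_i\log a_i,\qquad|\Omega_m^i\cap\Omega_m^l|\to0\quad(i\ne l).
$$

By Lemma 2 the overlaps contribute nothing in the limit. In particular $\sum a_i\le1$.

Let $W_m$ be the complement of $\bigcup_i\Omega^i_m$. Since $\int p_m\log p_m=0$,

$$
\int_{W_m}p_m\log(2p_m)\ \longrightarrow\ \sum_ia_i\log\frac1{a_i}+\Big(1-\sum_ia_i\Big)\log2\ \ge\ \varepsilon .
$$

Here we used $\log(1/a_i)\ge\varepsilon$ and $\log 2\ge\varepsilon$. The integrand is non-positive where $p_m<1/2$, and it is bounded in $L^{3/2}$. By Hölder's inequality, $A_m=W_m\cap\{p_m\ge\frac12\}$ has measure at least $\eta=\eta(n,\varepsilon)>0$ for large $m$.

Lemma 3 provides ellipsoids $E_m$ of volume $V$ with $|A_m\cap E_m|\ge c$. The constants $c$ and $V$ do not depend on $q$. Let $T^{q+1}_m$ map the centered ball of volume $V$ onto $E_m$. By weak compactness, along a subsequence this is a lump of mass at least $c/2$.

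The new lump is separated from the earlier ones. Otherwise, (G) would give $E_m\subset T^i_mB_K\subset\Omega^i_m$ for some $i$ and arbitrarily large $m$. This is impossible, since $E_m$ meets $W_m$.

Starting from $q=0$, we thus obtain arbitrarily many separated lumps, each of mass at least $c/2$. This contradicts $\sum a_i\le1$. ∎

### F. Bounds on the propagator

A small but distant part of the posterior could still dominate the covariance. A slight change of the source would turn such a part into a second lump, and this is how we exclude it.

**Lemma 6.** *There is $C_n$ such that $(2\pi e)^{-n}\le\det D_j\le C_n$ for all $j\in\Theta$.*

*Proof.* The lower bound holds because $p_j$ has zero entropy, and the Gaussian maximizes the entropy at given covariance.

For the upper bound, apply Proposition 5 and a volume-preserving affine map. We may then assume that $p=p_j$ gives mass at least $1/2$ to $B_\rho$, where $\rho=\rho(n)$. Put

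$$
M(k)=\int p\,e^{k\cdot s}ds,\qquad p^k=p\,e^{k\cdot s}/M(k).
$$

By Lemma 1, $p^k\in\mathcal C$ whenever $M(k)<\infty$.

Suppose that $|k|\le1/\rho$ and $M(k)=3$. Then $p^k(B_\rho)\ge1/(6e)>1/17$. Choose an ellipsoid $E$ of volume $V_n(1/34)$ with $p^k(E)\ge33/34$. Then $p^k(E\cap B_\rho)\ge1/34$, and Eq. (3) gives $|E\cap B_\rho|\ge34^{-2}/C_0$. By (G), $E\subset B_K$ for some $K=K(n)\ge\rho$. Consequently

$$
\frac{33}{34}\le p^k(B_K)\le\frac{e^{K|k|}}3 ,
$$

which forces $|k|>1/K$.

So $M$ never equals 3 on the ball $|k|\le1/K$. By regularity, $M$ is continuous with values in $(0,\infty]$, and $M(0)=1$. Hence $M<3$ on this ball. The inequality $x^2\le e^x+e^{-x}$ now gives $\int s_i^2\,p\le6K^2$ for each coordinate. Therefore $\det D_j\le(6K^2)^n$. ∎

### G. Growth of the partition function

Fix $j\in\Theta$, and define

$$
u(k)=\psi(j+k)-\psi(j)-k\cdot m_j,\qquad U_t=\{u\le t\}\quad(t>0).
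$$

The function $u$ is convex and continuous into $[0,\infty]$, with a non-degenerate minimum at 0. So each $U_t$ is a compact convex neighborhood of 0, and $u=t$ on its boundary.

By John's theorem (A2), choose affine coordinates with $B_1\subset U_t\subset B_n$. In these coordinates let $v=u/t-1$. Lemma 6 gives

$$
\mu\le\det\nabla^2v\le C\mu
$$

for some $\mu>0$ and $C=C(n)$. The comparison principle (A3) gives $v(x)\le\frac12\mu^{1/n}(|x|^2-1)$ on $B_1$. Since $v\ge-1$, we get $\mu\le2^n$.

Alexandrov's estimate (A4) now shows that every point with $v\le-\frac12$ is at distance at least $c(n)>0$ from $\partial U_t$. As $U_t$ has diameter at most $2n$, we can dilate $U_{t/2}$ about the minimum point by the factor $\lambda=1+c/(2n)$ without leaving $U_t$. In the original coordinates,

$$
\lambda\,U_{t/2}\subset U_t\qquad\text{for all }t>0 .
$$

Iterating gives $\lambda^mU_1\subset U_{2^m}$. Thus $\Theta=\mathbb R^n$, and $\psi(j)\le C(1+|j|)^\alpha$ for some finite $C$ and $\alpha$.

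By the proof of Lemma 1, $\psi$ is an entire function on $\mathbb C^n$. It satisfies $\operatorname{Re}\psi(z)\le\psi(\operatorname{Re}z)$. The Borel–Carathéodory inequality, applied on complex lines through the origin, shows that its Taylor terms of degree greater than $\alpha$ vanish. So $\psi$ is a polynomial.

By Marcinkiewicz's theorem (A5), applied to each one-dimensional projection of $p_0$, the degree is at most two. Hence $p_0$ is Gaussian. It is non-degenerate because it has a density. This proves Theorem 1. ∎

## IV. NEARLY CONSTANT INFORMATION

### A. Convex Hamiltonians

**Theorem 2.** *For every $n$ and all $r,\varepsilon>0$ there is $\delta>0$ with the following property. Let $H$ be convex and $j\in\Theta$. Suppose that $|I(j+k)-I(j)|\le\delta$ whenever $j+k\in\Theta$ and $k\cdot D_jk\le r^2$. Then the relative entropy of $p_j$ with respect to $\mathcal G(s-m_j,D_j)$ is at most $\varepsilon$.*

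*Proof.* The statement is affine invariant, so we may take $m_j=0$ and $D_j=1$. Suppose that there are counterexamples $p_m$ with $\delta\to0$. By (A6), they obey a common bound $Ce^{-c|s|}$, and a subsequence converges almost everywhere to a log-concave density $p$.

By dominated convergence, the first two moments converge, and so does the information of each tilt with $|k|<c/2$. The theory $H=-\log p$ is thus regular and has constant information near zero source. By Theorem 1, $p=\mathcal G(s,1)$. The relative entropies $\int p_m\log p_m+\frac n2\log(2\pi e)$ therefore tend to zero, a contradiction. ∎

### B. Rough priors

Without convexity, nearly constant information says nothing about the coarse shape of the prior.

**Theorem 3.** *Let $P(d|s)=\mathcal G(d-s,1)$ on $\mathbb R^n$, and let $I_d$ be the posterior information. For every $\varepsilon>0$, the prior densities of finite entropy with $\sup_dI_d-\inf_dI_d\le\varepsilon$ are weakly dense in the probability measures on $\mathbb R^n$.*

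*Proof.* It suffices to approximate priors $P_0=\varrho\,\mathcal G(s,1)$, where $\varrho$ is continuous, positive, and constant outside a compact set. Such priors are weakly dense.

Put $K=\mathcal G(\cdot,\frac12)$, $y=d/2$ and $K_y=K(\cdot-y)$. The posterior is $\varrho K_y/(K*\varrho)(y)$. Its information $I^0(y)$ is continuous, and tends to a constant $I^\infty$ as $|y|\to\infty$.

The posterior means $\langle h\rangle_y=[K*(\varrho h)/(K*\varrho)](y)$ of continuous, compactly supported functions $h$ are uniformly dense among the continuous functions of $y$ vanishing at infinity. This follows from the Hahn–Banach theorem, because $\varrho$ and $K*\varrho$ are bounded above and away from zero, and convolution with $K$ is injective on finite measures. Choose $h$ with

$$
\sup_y|I^0(y)+\langle h\rangle_y-I^\infty|\le\varepsilon/4 .
$$

Then add a constant to make $h\ge0$. The oscillation of $I^0+\langle h\rangle$ remains at most $\varepsilon/2$.

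We store the extra information $h$ in fine stripes. Define

$$
g_\delta(s)=e^{h(s)}\,\mathbf 1\big[\operatorname{frac}(s_1/\delta)<e^{-h(s)}\big],\qquad P_\delta\propto g_\delta P_0 .
$$

The functions $g_\delta$ are uniformly bounded, and $g_\delta\log g_\delta=h\,g_\delta$. Their averages over the intervals $l\delta\le s_1<(l+1)\delta$ tend uniformly to 1, since $h$ is uniformly continuous. Hence

$$
\sup_y\Big|\int(g_\delta-1)(s)\,\xi(s)\,\kappa(s-y)\,ds\Big|\to0 \tag{5}
$$

for every bounded, uniformly continuous $\xi$ and every $\kappa\in L^1$. To see this, first take $\kappa$ continuous with compact support, and then approximate.

Eq. (5) gives $P_\delta\to P_0$ weakly. The posterior information for $P_\delta$ is

$$
\frac{\int g_\delta\,\varrho K_y\,(h+\log\varrho+\log K_y)}{\int g_\delta\,\varrho K_y}-\log\int g_\delta\,\varrho K_y .
$$

By Eq. (5), it converges uniformly in $y$ to $I^0(y)+\langle h\rangle_y$. Its oscillation is therefore at most $\varepsilon$ for small $\delta$. ∎

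## V. OTHER DATA MODELS

### A. Poissonian data

In the galaxy model of [1], the counts $d_x$ are independent Poisson variables with means $\mu_x=\kappa_xe^{b_xs_x}$. The sources form a discrete set, so Theorem 1 does not apply. A direct argument settles this case.

**Proposition 7.** *If $\kappa_x>0$ and $b_x\neq0$ in every pixel, then $\sup_dI_d=\infty$ for every prior density.*

*Proof.* The function

$$
\Psi(d)=\log\int P(s)\prod_x\mu_x^{d_x}e^{-\mu_x}\,ds
$$

is convex on $[0,\infty)^n$. For large integers $M$, we have $|\Psi|\le CM\log M$ on $[0,4M]^n$. The upper bound follows by maximizing over each $\mu_x$. The lower bound follows by restricting the integral to a compact set of positive prior mass.

By convexity, the unit differences of $\Psi$ on $[M-1,2M+1]^n$ are $O(\log M)$. The second differences

$$
\Delta_x(d)=\Psi(d+e_x)-2\Psi(d)+\Psi(d-e_x)
$$

are non-negative, and their sums along coordinate lines telescope. Averaging over the integer points of $[M,2M]^n$, we find a dataset with $\sum_x\Delta_x(d)\le C\log M/M$.

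For its posterior, put $r=\langle\mu_x\rangle$. Then

$$
b_x^2\operatorname{Var}(s_x)\le\big\langle\log^2(\mu_x/r)\big\rangle\le\Big\langle\frac{\mu_x}r+\frac r{\mu_x}-2\Big\rangle=e^{\Delta_x(d)}-1 .
$$

All variances thus tend to zero as $M\to\infty$. The bound $I_d\ge-\frac12\sum_x\log[2\pi e\operatorname{Var}(s_x)]$ finishes the proof. ∎

### B. Data outside the source term

The assumption that the data couple linearly to $s$ cannot be dropped. Let one datum be drawn from $\mathcal G(d,e^s)$, so that $s$ is a logarithmic power. Take the usual conjugate prior $P(s)\propto\exp(-\alpha s-e^{-s})$ with $\alpha>0$. Then

$$
P(s|d)\propto\exp\Big[-\big(\alpha+\tfrac12\big)s-\big(1+\tfrac12d^2\big)e^{-s}\Big].
$$

These posteriors are translates of one non-Gaussian density, and so they all carry the same information.

## VI. SUMMARY AND OUTLOOK

Among regular theories on finitely many pixels, source-independent information characterizes the free theory. The reason lies in Eq. (1). It assigns the information $a\log a$ to a lump of mass $a$, which leaves room for only one lump. This bounds the determinant of the propagator and hence the growth of the partition function. The absence of complex zeros then leaves only the Gaussian.

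Three questions remain open. First, we have not treated theories in which $Z$ stays finite at a boundary point of $\Theta$. Proposition 5 needs no regularity, but Lemma 6 does. The restriction would disappear if every density in $\mathcal C$ were Gaussian. Second, our proof of Theorem 2 uses compactness and gives no rate. Third, our constants depend on the number of pixels, so a version for continuous fields would need both a renormalized entropy and new estimates.

## APPENDIX: NOTATION AND QUOTED RESULTS

The product $z\cdot s=\sum_xz_xs_x$ involves no complex conjugation. We write $|A|$ for Lebesgue measure, $p(A)=\int_Ap$, and $B_R$ for the closed ball of radius $R$ about the origin. Ellipsoids may have any center. The centered Gaussian density with covariance $D$ is $\mathcal G(s,D)$, and $\hat u(k)=\int u\,e^{ik\cdot s}ds$.

**(A1)** A finite abscissa of convergence of the Laplace transform of a positive measure on a half-line is a singular point of the transform [18, Ch. II]. For a measure on the whole line, we apply this to each half.

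**(A2)** Every convex body in $\mathbb R^n$ has an affine image lying between $B_1$ and $B_n$ [19].

**(A3)** Let $v_1,v_2$ be convex and $C^2$ in a bounded domain, and continuous on its closure. If $\det\nabla^2v_1\ge\det\nabla^2v_2$ inside and $v_1\le v_2$ on the boundary, then $v_1\le v_2$ inside [16, Sec. 1.4].

**(A4)** Let $v$ be convex and $C^2$ in a bounded convex domain $U$, continuous on its closure, and zero on $\partial U$. Then [16, Sec. 1.4]

$$
|v(x)|^n\le C_n(\operatorname{diam}U)^{n-1}\operatorname{dist}(x,\partial U)\int_U\det\nabla^2v .
$$

**(A5)** If the exponential of a polynomial is a characteristic function on $\mathbb R$, the polynomial has degree at most two [12].

**(A6)** Log-concave densities with mean zero and unit covariance obey a common bound $Ce^{-c|s|}$, with constants depending only on $n$ [20]. If log-concave densities converge in distribution to a density, that density is log-concave and the convergence holds almost everywhere [21].

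## References

[1] T. A. Enßlin, M. Frommert and F. S. Kitaura, Phys. Rev. D **80**, 105005 (2009), arXiv:0806.3474.

[2] D. V. Lindley, Ann. Math. Statist. **27**, 986 (1956).

[3] T. A. Enßlin and C. Weig, Phys. Rev. E **82**, 051112 (2010), arXiv:1004.2868.

[4] P. Diaconis and D. Ylvisaker, Ann. Statist. **7**, 269 (1979).

[5] L. P. Barnes, A. Dytso, J. Liu and H. V. Poor, *L¹ estimation: on the optimality of linear estimators*, arXiv:2309.09129.

[6] K. Liu, *Can one regularizer reproduce posterior means at two noise levels?*, arXiv:2609.13926.

[7] Y. Zhang, *Zero-SNR analyticity of the scalar MMSE is equivalent to Gaussianity*, arXiv:2609.15048.

[8] K. Jörgens, Math. Ann. **127**, 130 (1954); E. Calabi, Michigan Math. J. **5**, 105 (1958); A. V. Pogorelov, Geom. Dedicata **1**, 33 (1972).

[9] C. C. Kokonendji and A. Masmoudi, Bernoulli **12**, 371 (2006).

[10] S. Bobkov and M. Madiman, IEEE Trans. Inf. Theory **57**, 4940 (2011).

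[11] C. N. Yang and T. D. Lee, Phys. Rev. **87**, 404 (1952).

[12] J. Marcinkiewicz, Math. Z. **44**, 612 (1939).

[13] P.-L. Lions, Ann. Inst. H. Poincaré Anal. Non Linéaire **1**, 109 (1984).

[14] P. T. Gressman, Proc. Amer. Math. Soc. **139**, 2473 (2011).

[15] L. A. Caffarelli, Comm. Pure Appl. Math. **44**, 965 (1991).

[16] C. E. Gutiérrez, *The Monge–Ampère Equation* (Birkhäuser, 2001).

[17] O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory* (Wiley, 1978).

[18] D. V. Widder, *The Laplace Transform* (Princeton University Press, 1941).

[19] F. John, in *Studies and Essays Presented to R. Courant* (Interscience, 1948), p. 187.

[20] A. K. H. Kim and R. J. Samworth, Ann. Statist. **44**, 2756 (2016).

[21] M. Cule and R. Samworth, Electron. J. Stat. **4**, 254 (2010).
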